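# The Price of Accounting with Total Variation at Small Privacy Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composition theorems that describe each step by a few differential privacy (DP) constraints, such as $(\varepsilon,\delta)$-DP together with total variation (TV), are studied from the side of accuracy. The *price* of such a description is the least mean squared error of any adaptive algorithm accounted with it, divided by the error of the Gaussian mechanism with the same budget. For $d$-dimensional queries of $\ell_2$-sensitivity one, the worst-case price is determined exactly, for every $d$ and every number of constraints, in the limit of small per-query budget, small steps, negligible failure probability and large databases. With DP and TV it is asymptotic to $\sqrt{2d/\pi}$, against $d$ with DP alone. Each further DP constraint replaces $d$ by its logarithm, so no fixed number of constraints has a bounded price. These exact constants are proved for budgets exponentially small in $d$. For a budget $\mu$ with polynomially small steps and failure probability, the price of DP with TV is $\Theta(\sqrt{\min\{d,\log(1/\mu)\}})$, already on databases of polynomial size. For sums of clipped vectors, the limiting price is instead given by the Lloyd–Max quantizer, and with DP and TV it tends to about $1.235$.

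## I. Introduction

Suppose that an analyst asks for many vector-valued statistics of a sensitive database. Each answer is computed by one or more differentially private steps [1], and a composition theorem certifies the privacy of all the answers together. The theorem sees only a short description of each step. For Kairouz *et al.* [2], this is one pair $(\varepsilon,\delta)$. Ghazi and Issa [3] added the total variation $\eta$ of the step, and Cadir *et al.* [4], [5] recently allowed any finite list of DP constraints.

These theorems are exact, so they cannot be improved as statements about privacy. They leave open how much accuracy they can certify. For noisy gradient descent with Gaussian noise, Ghazi and Issa obtain a guarantee between that of [2] and the asymptotic one of Gaussian differential privacy (GDP) [6]. One might hope to close such gaps by designing the steps for the accountant. For instance, the one-dimensional staircase mechanism fills the $(\varepsilon,\eta)$ privacy region exactly [3]. A designer could also split a query into many steps, subsample, or adapt to earlier outputs.

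We determine how far any such design can go when the budget $\mu$ of a query is small. This is the regime of long compositions, since $T$ queries sharing a fixed GDP budget have $\mu\propto T^{-1/2}$. Our lower bounds assume that each step has small $\varepsilon$, as in the limit theorem of [3], and that the total failure probability is small relative to $\mu^2$. The results are the following.

- We find the exact worst-case price, relative to the Gaussian mechanism, for every dimension $d$ and every number of constraints. It equals the least second moment of an *unbiased* quantizer. The lower bound needs $\mu$ exponentially small in $d$ and a correspondingly large database (Section III).
- For sums of sufficiently many clipped vectors, the exact price is determined by the *minimum-error* quantizer. Here the threshold on $\mu$ does not depend on $d$ (Section IV).
- With $J$ DP constraints, the worst-case price grows as the $(J-1)$-fold logarithm of $d$. Adding TV takes its square root, up to the factor $\sqrt{2/\pi}$. When the smallness assumptions are only polynomial in $\mu$, the same orders hold with $\min\{d,\log(1/\mu)\}$ in place of $d$ (Section V).
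- We draw consequences for noise addition and for gradient descent (Section VI).

**Prior Work:** Abadi *et al.* [7] observed that $(\varepsilon,\delta)$ accounting loses a logarithmic factor for Gaussian noise. Doroshenko *et al.* [8] and Cadir *et al.* [4], [5] approximate the privacy curve of a *given* mechanism by finitely many constraints, and the unbiased rounding used below is a form of the "connect the dots" construction of [8]. Our question optimizes over the mechanisms as well.

The usual lower bounds on accuracy depend only on the final privacy guarantee. This holds for packing bounds [9], fingerprinting bounds [10], and results on the optimality of Gaussian noise [11]–[13]. Such bounds cannot separate the Gaussian mechanism from a composition with the same guarantee.

We use several known ideas. The last step of our converse is a correlation argument of fingerprinting type [10]. Our two-level mechanism for sums is a central version of the sampler of Duchi *et al.* [14], and its constant $\pi/2$ is that of the little Grothendieck inequality [15]. The gap between sums and general queries reflects a failure of Grothendieck's theorem for nonlinear maps. Pellegrino and Teixeira [16] recently proved such a failure for Lipschitz maps on $L_1$; we do not use their result. Linearizing a Lipschitz function by averaging goes back to Lindenstrauss [17] and underlies the lifting theorem of Godefroy and Kalton [18].

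## II. Preliminaries and Definitions

Two databases in $\mathcal X^n$ are neighbors if they differ in at most one entry. A *query* is a measurable map $q:\mathcal X^n\to\mathbb R^d$ with $|q(D)-q(D')|\le1$ for all neighbors, where $|\cdot|$ is the Euclidean norm. Mechanisms are Markov kernels between standard Borel spaces. We write $\Pi_r$ for projection onto the ball of radius $r$.

An *$L$-grid* is a nonempty set $\Gamma=-\Gamma\subset\mathbb R$ with at most $L$ points. Throughout, $L\ge2$.

**Definition 1 (Certificate).** An *$L$-level certificate* is a symmetric random variable $W$ with values in $\Gamma\cup\{\pm2\}$, where $\Gamma\subset(-2,2)$ is an $L$-grid. Its parameter $\varepsilon$, failure probability $\delta$ and cost $c$ are given by
$$2\tanh(\varepsilon/2)=\max\Gamma,\qquad \delta=\Pr(|W|=2),\qquad c=\mathbf E\big[W^2\mathbf 1\{|W|<2\}\big].$$
It *dominates* a mechanism if, for the output densities $p,p'$ of any two neighbors, with $s=(p+p')/2$,
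$$\int\phi\Big(\frac{p-p'}{s}\Big)\,s\le \mathbf E\,\phi(W)\quad\text{for every convex }\phi:\mathbb R\to\mathbb R.\tag{1}$$

By Blackwell's theorem [19], (1) holds exactly when $(p,p')$ is a post-processing of the pair $P_\pm(w)=(1\pm w/2)\Pr(W=w)$. In particular, the mechanism is $(\varepsilon,\delta)$-DP. The exact composition theorems above work by composing such pairs:

- The dominating mechanism of [2] has $L=2$.
- The dominating mechanism of [3] has $L=3$, with $\eta=\mathbf E|W|/2$ and $c=4(\eta-\delta)\tanh(\varepsilon/2)\le2\varepsilon\eta$.
- With $J$ constraints having $\varepsilon>0$, the dominating mechanism of [5] has $L=2J$. Adding TV gives $L=2J+1$.

**Definition 2 (Price).** Let $0<\mu\le\xi<1$. An *$(L,\mu,\xi)$-algorithm* runs any finite number $k$ of steps. At each step it uses the earlier outputs to choose a mechanism and an $L$-level certificate that dominates it. Along every history,
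$$\sum_t c_t\le\mu^2,\qquad \max_t\varepsilon_t\le\xi,\qquad\sum_t\delta_t\le\xi\mu^2.\tag{2}$$
Its answer $\hat q$ is a function of the outputs. The *price* of $q$ is
$$\mathsf P_L(q;\mu,\xi)=\frac{\mu^2}{d}\,\inf\,\sup_D\mathbf E|\hat q-q(D)|^2,$$
where the infimum is over all such algorithms.

The normalization $d/\mu^2$ is the error of the $\mu$-GDP Gaussian mechanism. Subsampled steps are allowed, and drawing data-independent randomness is a step of cost zero.

*Remark 1.* The first condition in (2) is necessary for a GDP certification. When $\delta=0$,
$$D_{\mathrm{KL}}(P_+\|P_-)=\mathbf E[W\operatorname{artanh}(W/2)]\ge c/2.$$
Hence, if a product of such pairs is $\mu$-GDP, then $\sum_tc_t\le\mu^2$. Conversely, the guarantees of the algorithms in Section III-C converge to $\mu$-GDP as $k\to\infty$, by the central limit theorem of [6]. For $L=3$ this is [3, Theorem 3].

Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and put $X=\sqrt d\,\theta_1$. Then $\mathbf EX^2=1$. Writing $\theta$ as a normalized Gaussian vector shows that $\mathbf E|X|\ge\sqrt{2/\pi}$, and couples $X$ to a standard normal variable within $L^2$ distance $\sqrt{2/d}$.

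The *unbiased rounding* of a number $t$ to a grid $\Gamma$ is the random adjacent grid point with mean $t$. Denote its second moment by $\varphi_\Gamma(t)$, and set $\varphi_\Gamma(t)=\infty$ for $|t|>\max\Gamma$. Thus $\varphi_\Gamma$ is the piecewise linear interpolant of $t^2$ on $\Gamma$. It is even, convex and at least $t^2$.

**Definition 3 (Quantization constants).** With infima over $L$-grids,
$$A_L(d)=\inf_\Gamma\mathbf E\,\varphi_\Gamma(X),\qquad \frac1{B_L(d)}=1-\inf_\Gamma\mathbf E\operatorname{dist}(X,\Gamma)^2 .$$

The first problem is known as dual quantization [20]. The second is the Lloyd–Max problem [21]. Rescaling the grid gives
$$\mathbf E\,\varphi_\Gamma(tX)\ge t^2A_L(d)\quad\text{for every $t\ge0$ and every $L$-grid }\Gamma.\tag{3}$$

## III. Main Result: General Queries

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all $d\ge1$, $L\ge2$ and $0<\mu\le\xi<1$.

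(a) Every query satisfies $\mathsf P_L(q;\mu,\xi)\le A_L(d)$. Non-adaptive, unbiased algorithms with $\delta_t=0$ suffice.

(b) Let $\gamma\in(0,1/2]$, $\xi\le\gamma^{Cd}$ and $n\ge\gamma^{-Cd}/\mu^2$. There is a query on $(\mathbb R^d)^n$, not depending on $L$, with
$$\mathsf P_L(q;\mu,\xi)\ge(1-\gamma)A_L(d).$$

The upper bound repeats one weak linear measurement of $q(D)$. The difficulty in the converse is that a step may inspect individual records, and need not be a function of $q(D)$. We construct a small block of records on which this freedom is useless, and then add many independent copies of the block.

### A. Comparison

A grid of finite cost must reach $\sqrt d$. Therefore
$$A_2(d)=d,\qquad A_3(d)=\sqrt d\;\mathbf E|X|.$$
Both equal $1$ when $d=1$. When $d=3$, they are $3$ and $3/2$. The table gives the behaviour as $d\to\infty$, including the results of Sections IV and V. Its decimals come from the Gaussian quantizers in [21].

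| Description of a step | $L$ | Worst query, $A_L(d)$ | Sums, $B_L(d)$ |
|---|---|---|---|
| One DP constraint [2] | 2 | $d$ | $\pi/2\approx1.571$ |
| DP and TV [3] | 3 | $\sqrt{2d/\pi}$ | $1.235$ |
| Two DP constraints [4] | 4 | $\log d$ | $1.133$ |
| Two DP constraints and TV [5] | 5 | $\sqrt{(2/\pi)\log d}$ | $1.087$ |

Thus tracking TV gains a factor of order $\sqrt d$ even over the best algorithm designed for DP accounting alone. Another factor of that order remains, and no choice of steps removes it.

### B. Discussion

The theorem applies to a long composition in which each query is answered by its own steps. We prove no lower bound for a single query with a large budget, or for steps that serve many queries jointly.

Theorem 3 below shows that the exponential dependence on $d$ in part (b) is necessary under Definition 2. We do not know whether it is necessary when all $\delta_t$ vanish.

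### C. Proof

#### 1) Achievability

Suppose that $F(\theta,D)$ is bounded and odd in $\theta$, and that $U$ is symmetric with values in an $L$-grid. Suppose also that, for a fixed vector $q_0$, all neighbors $D,D'$ and all convex $\phi$,
$$\sqrt d\;\mathbf E[\theta F(\theta,D)]=q(D)-q_0,\qquad \mathbf E\,\phi\big(F(\theta,D)-F(\theta,D')\big)\le\mathbf E\,\phi(U).\tag{4}$$
We claim that $\mathsf P_L(q;\mu,\xi)\le\mathbf EU^2$.

For small $\lambda>0$, let each step output a point $Y_t$ of the sphere with density $1+\lambda F(\cdot,D)$. Put $\lambda'=\lambda/(1-\lambda\|F\|_\infty)$. For two neighbors we have $s\ge\lambda/\lambda'$. Hence, for $u\ge0$,
$$\int(p-p'-us)_+\le\mathbf E(\lambda U-u\lambda/\lambda')_+\le\mathbf E(\lambda'U-u)_+ .$$
The same holds with $p$ and $p'$ exchanged. Every convex function on a bounded interval is an affine function plus a nonnegative mixture of the functions $(\pm w-u)_+$ with $u\ge0$. So $\lambda'U$ dominates the step.

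Choose $\lambda$ such that $k\lambda'^2\,\mathbf EU^2=\mu^2$. Then (2) holds for large $k$. The estimator
$$\hat q=q_0+\frac{\sqrt d}{k\lambda}\sum_{t=1}^kY_t$$
is unbiased. Its error is at most $d/(k\lambda^2)$, which tends to $d\,\mathbf EU^2/\mu^2$ as $k\to\infty$. This proves the claim.

For part (a), let $q_0$ be any value of $q$, and take $F=\sqrt d\,\langle\theta,q(D)-q_0\rangle$. The difference in (4) is distributed as $tX$ for some $t\in[0,1]$. By Jensen's inequality, we may take $U$ to be the unbiased rounding of $X$ to any $L$-grid reaching $\sqrt d$. This proves (a).

#### 2) From One Block to Many

An *edge* is a pair $e=(x,x')$ of neighbors in $\mathcal X^m$. For a real function $F$, write $\nabla F(e)=F(x)-F(x')$.

**Definition 4 (Block).** A *block* consists of a query $g:\mathcal X^m\to\mathbb R^d$ with $|g|\le r$, and a distribution $\pi$ with $\int g\,d\pi=0$ and $S=\int|g|^2d\pi>0$. It *has constants* $(K,K')$ if there are distributions $\omega,\omega'$ on edges such that
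$$\Big|\int gF\,d\pi\Big|\le\Big(K\int\varphi_\Gamma(z)\,d\omega\Big)^{1/2}+K'\int\zeta\,d\omega'\tag{5}$$
for every $L$-grid $\Gamma$ and all bounded measurable functions $F$, $z\ge0$ and $\zeta\ge0$ with $|\nabla F|\le z+\zeta$.

The term $\zeta$ will absorb the failure probabilities. The next result is proved in Appendix A.

**Proposition 1.** Consider a block with constants $(K,K')$. Let $\Xi\ge2$ be an upper bound on $m$, $r$, $K$, $K'$, $1/K$ and $1/S$. Suppose that $\gamma\in(0,1/2]$ and
$$\xi\le(\gamma/\Xi)^{C_0},\qquad N\ge\frac{S}{\gamma K\mu^2},$$
where $C_0$ is an absolute constant. Let $D=(D_1,\dots,D_N)\sim\pi^{\otimes N}$ and $q(D)=\sum_jg(D_j)$. Then every $(L,\mu,\xi)$-algorithm satisfies
$$\mathbf E|\hat q-q(D)|^2\ge(1-5\gamma)\frac{S^2}{K\mu^2}.$$

#### 3) Converse

We need a block with $S^2/K$ close to $dA_L(d)$. It will be a sum of vectors multiplied by the margin of a vote. Only the part of $F$ that is odd in the vote correlates with this query. That part is controlled by few edges, because few records decide the vote. We can therefore average it over many ways of writing the same vector as a sum, at almost no cost.

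*The query.* Fix $\gamma\le1/26$ and a $\gamma$-net $V$ of the unit sphere with $|V|\le(3/\gamma)^d$. Put
$$\Lambda=\lceil6d/\gamma\rceil,\quad\tau=\Lambda^2,\quad r=\Lambda^3,\quad\ell=\Lambda^4,\quad m'=2r+\ell|V|.$$
The block has $2r$ votes $\sigma_i\in\{\pm\frac12\}$ and $\ell|V|+m'$ vectors $x_i\in\mathbb R^d$, so $m=2m'$. A vote can be stored as the sign of one coordinate of a record. Define
$$g=\frac{\sum_i\sigma_i}{r}\;\Pi_r\Big(\sum_i\Pi_{1/2}\,x_i\Big).$$
Then $|g|\le r$, and changing one record of either kind moves $g$ by at most $1$.

*The prior.* For $\sigma\in\{\pm1\}$, $h\in\{0,\dots,\ell\}^V$ and $a\in\mathbb R^d$, define a database $D(\sigma,h,a)$ as follows.

- All votes equal $\sigma/2$.
- Each $v\in V$ has $\ell$ records. The first $h_v$ equal $v/2$ and the others equal $-v/2$. Over all $v$, these records add up to $\Sigma(h)=\sum_v(h_v-\ell/2)v$.
- The last $m'$ records equal $(a-\Sigma(h))/m'$.

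On this database $g=\sigma\tilde a$, where $\tilde a=\tilde a(h,a)$ has norm at most $r$. If $|a|\le r$, no projection is active and $\tilde a=a$. Moreover, when $h_v<\ell$,
$$D(\sigma,h,a)\ \text{ and }\ D(\sigma,h+\mathbf 1_v,a+v)\ \text{ are neighbors},\tag{6}$$
because their last $m'$ records agree.

Let $\pi$ be the law of $D(\sigma,h,a)$ for independent $\sigma$ uniform, $h$ uniform on $\{0,\dots,\ell-1\}^V$, and $a\sim\mathcal N(0,\tau^2I)$. Then $\int g\,d\pi=0$. Since $\mathbf E|a|^4\le3d^2\tau^4$,
$$S\ge d\tau^2-3d^2\tau^4/r^2\ge(1-\gamma)d\tau^2 .$$

*Linearization.* Fix $F$, and put
$$H(h,a)=\tfrac12\big[F(D(1,h,a))-F(D(-1,h,a))\big],\qquad G=\int gF\,d\pi=\mathbf E[\tilde aH].$$
For each $v\in V$, we claim that
$$\frac{\langle G,v\rangle}{\tau^2}=\mathbf E\big[H(h+\mathbf 1_v,a+v)-H(h,a)\big]+\int H\,d\nu_v,\tag{7}$$
where the signed measure $\nu_v$ does not depend on $F$ and has norm at most $3/\Lambda^4+6d^2/\Lambda^5$. To see this, transform the expectation on the right in three steps.

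1. Replace $h+\mathbf 1_v$ by $h$. This changes the underlying law by $2/\ell$ in norm.
2. What remains is $\mathbf E[H(h,a)(e^{\langle a,v\rangle/\tau^2-1/(2\tau^2)}-1)]$. Replace the factor in parentheses by $\langle a,v\rangle/\tau^2$. The difference has second moment $e^{1/\tau^2}-1-1/\tau^2\le\tau^{-4}$, hence $L^1$ norm at most $\tau^{-2}$.
3. Replace $a$ by $\tilde a$ in that factor. This costs at most $\mathbf E|a-\tilde a|/\tau^2\le2\mathbf E|a|^4/(r^3\tau^2)\le6d^2/\Lambda^5$.

By (6), the expectation in (7) is an average of edge differences of $F$. Reversing the votes one at a time writes each value of $H$ as half the sum of $2r$ edge differences. Since $r\|\nu_v\|\le\gamma$, there is a distribution $\omega_v$ on edges, independent of $F$, such that
$$|\langle G,v\rangle|\le(1+\gamma)\tau^2\int|\nabla F|\,d\omega_v .$$

Repeated approximation by the net writes each unit vector $u$, measurably, as a nonnegative combination of $V$ with total weight at most $1/(1-\gamma)$. Let $\omega_u$ be the corresponding normalized mixture of the $\omega_v$. If $|\nabla F|\le z+\zeta$, then
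$$\frac{|\langle G,u\rangle|}{\beta}\le\int z\,d\omega_u+\bar\zeta,\qquad\text{where}\quad\beta=\frac{1+\gamma}{1-\gamma}\tau^2,\quad\bar\zeta=\sum_{v\in V}\int\zeta\,d\omega_v.\tag{8}$$

*The constants.* Let $\omega=\mathbf E\,\omega_\theta$ and $\omega'=|V|^{-1}\sum_v\omega_v$. We may assume $G\ne0$. Put $t=|G|/(\beta\sqrt d)$, and realize $X$ as $\sqrt d\,\langle G,\theta\rangle/|G|$. For $u=\theta$, the left side of (8) is then $t|X|$.

If $\bar\zeta>\gamma t\,\mathbf E|X|$, then $|G|\le2\beta\sqrt d\,\bar\zeta/\gamma$.

Otherwise, (8) gives $\int z\,d\omega_\theta\ge tX'$, where $X'=|X|-\gamma\mathbf E|X|$. The function $\phi(w)=\varphi_\Gamma(w_+)$ is convex and nondecreasing, and
$$(1-\gamma)|X|=(1-\gamma)X'+\gamma\mathbf EX'.$$
Jensen's inequality and (3) now yield
$$\int\varphi_\Gamma(z)\,d\omega\ge\mathbf E\,\phi(tX')\ge\mathbf E\,\phi\big((1-\gamma)t|X|\big)\ge(1-\gamma)^2t^2A_L(d).$$

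In both cases, (5) holds with
$$K=\frac{\beta^2d}{(1-\gamma)^2A_L(d)},\qquad K'=\frac{2\beta\sqrt d\,|V|}{\gamma}.$$
Consequently $S^2/K\ge(1-8\gamma)dA_L(d)$.

Since $1\le A_L(d)\le d$, Proposition 1 applies for every $L$ with $\Xi=\gamma^{-O(d)}$ and $N=\lceil r^2/(\gamma\mu^2)\rceil$. It gives a price of at least $(1-13\gamma)A_L(d)$. Any further records are fixed and ignored by the query. Replacing $\gamma$ by $\gamma/13$ proves (b). The bound holds for the average error under a prior that does not depend on the algorithm. ∎

## IV. Sums

Consider the clipped sum $q_{\rm sum}(D)=\sum_i\Pi_{1/2}\,x_i$ on $(\mathbb R^d)^n$. Here a step can quantize each record separately, and the price is bounded: $B_L(d)\le B_2(d)=(\mathbf E|X|)^{-2}\le\pi/2$.

**Theorem 2.** For all $d$, $L$, $n$ and $0<\mu\le\xi<1$, we have $\mathsf P_L(q_{\rm sum};\mu,\xi)\le B_L(d)$. Conversely, for each $\gamma\in(0,1/2]$ there is $\xi_0>0$, depending only on $\gamma$, such that
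$$\mathsf P_L(q_{\rm sum};\mu,\xi)\ge(1-\gamma)B_L(d)$$
whenever $\xi\le\xi_0$ and $n\ge Cd/(\gamma\mu^2)$. Here $C$ is an absolute constant.

*Proof.* For the upper bound, let $\psi$ be an odd nearest-point map onto an $L$-grid with $\mathbf E(X-\psi(X))^2<1$. Its value at $0$ is immaterial. Put $U=\psi(X)/\mathbf E[X\psi(X)]$. Then
$$1-\mathbf E(X-\psi(X))^2=2\mathbf E[X\psi(X)]-\mathbf E\psi(X)^2\le1/\mathbf EU^2 .$$
After clipping the records, set
$$F(\theta,D)=\frac1{\mathbf E[X\psi(X)]}\sum_{i:\,x_i\ne0}|x_i|\;\psi\Big(\frac{\sqrt d\,\langle\theta,x_i\rangle}{|x_i|}\Big).\tag{9}$$
Rotational symmetry gives the first condition in (4). Since $|x_i|\le1/2$, the difference between neighbors is a convex combination of $0$ and two variables distributed as $U$. This gives the second condition. Optimizing the grid proves the upper bound.

For the converse, use the block with $m=1$ and $g=\Pi_{1/2}$, where $\pi$ is the law of $\theta/2$. Let $\omega=\omega'$ be the law of the edge $(\theta/2,-\theta/2)$. Then $S=1/4$ and $G=\int gF\,d\pi=\frac14\mathbf E[\theta\,\nabla F]$. Realizing $X$ along the direction of $G$ gives
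$$|G|\le\frac{\mathbf E[|X|z]}{4\sqrt d}+\frac{\mathbf E\zeta}4 .$$
We may assume $\mathbf E\varphi_\Gamma(z)<\infty$. Let $U$ be the unbiased rounding of $z\operatorname{sgn}X$ to $\Gamma$. Every multiple $tU$ takes values in an $L$-grid, so $\mathbf E(X-tU)^2\ge1-1/B_L(d)$. Minimizing over $t$ gives
$$(\mathbf E[|X|z])^2=(\mathbf E[XU])^2\le\frac{\mathbf EU^2}{B_L(d)}=\frac{\mathbf E\varphi_\Gamma(z)}{B_L(d)}.$$
Thus (5) holds with $K=1/(16dB_L(d))$ and $K'=1/4$, and $S^2/K=dB_L(d)$. Proposition 1 proves the converse with a threshold $\xi_0$ depending on $\gamma$ and $d$.

It remains to remove the dependence on $d$. By the coupling in Section II, $B_L(d)$ converges as $d\to\infty$, uniformly in $L$. Choose $d_0$ such that $B_L(d_0)\ge(1-\gamma)B_L(d)$ for all $d\ge d_0$ and all $L$. The finitely many dimensions $d\le d_0/\gamma$ are already covered.

For larger $d$, form $\lfloor d/d_0\rfloor$ groups of $d_0$ coordinates. Give each group its own records, supported on those coordinates and drawn from the prior above. Conditional on the other groups, the $d_0$-dimensional bound applies to each group. Adding the errors and rescaling $\gamma$ completes the proof. ∎

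## V. Asymptotic Behaviour

Write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}x=x$. Define
$$\Psi_{2J}(x)=\log^{(J-1)}x,\qquad\Psi_{2J+1}(x)=\sqrt{\tfrac2\pi\log^{(J-1)}x}.$$

**Proposition 2.** For fixed $L\ge2$, we have $A_L(d)=(1+o(1))\Psi_L(d)$ as $d\to\infty$.

In particular, no fixed number of constraints has a bounded worst-case price. The proof is in Appendix B.

When $d$ exceeds $\log(1/\mu)$, the failure probability becomes useful, because it lets the accountant discard Gaussian tails. The next theorem, proved in Appendix C, covers both ranges.

**Theorem 3.** Fix $L\ge2$ and $\alpha\in(0,1)$. Let $d_*=\min\{d,\log(1/\mu)\}$ and $n\ge d/\mu^3$. As $d_*\to\infty$,
$$\sup_q\mathsf P_L(q;\mu,\mu^\alpha)=\Theta\big(\Psi_L(d_*)\big),$$
where the supremum is over queries on $(\mathbb R^d)^n$ and the constants depend only on $L$ and $\alpha$. For $L\ge4$, the supremum is $(1+o(1))\Psi_L(d_*)$.

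## VI. Applications

### A. Noise Addition

The Laplace, Gaussian and staircase mechanisms see the database only through the value of the query. Algorithms built from such steps pay the worst-case price even for sums.

**Corollary 1.** Under the hypotheses of Theorem 1(b), consider an $(L,\mu,\xi)$-algorithm for $q_{\rm sum}$ whose steps depend on $D$ only through $q_{\rm sum}(D)$. Its worst-case error is at least $(1-\gamma)A_L(d)\,d/\mu^2$.

*Proof.* The query $q$ of Section III-C satisfies $|q|\le Nr\le n/4$. Any two points $y,y'$ of this ball with $|y-y'|\le1$ are sums of neighboring databases: one record is $\pm(y-y')/2$, and the others add up to $(y+y')/2$. Supplying $q(D)$ in place of the sum therefore gives an $(L,\mu,\xi)$-algorithm for $q$. ∎

### B. Private Gradient Descent

Consider $T$ full-batch gradient releases, each with its own steps and an equal share of a fixed budget. Take $\xi=\mu^\alpha$, let $T\to\infty$, and assume $d\ge\log T$ and $n\ge d/\mu^3$.

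With DP and TV accounting, Gaussian noise has price of order $\sqrt{\log T}$. Indeed, it attains the upper bound of Theorem 3, and its guarantee does not depend on the query. For a worst-case query, no algorithm improves this order.

Clipped gradients, however, are sums. The mechanism built from (9) with a three-level quantizer has price tending to about $1.235$, and by Theorem 2 this constant is optimal for worst-case gradients. The mechanism uses very many steps, and we make no claim about its computational efficiency.

## Appendix

### A. Proof of Proposition 1

We first bound how far one step can move the posterior mean of a block.

**Lemma 1.** Fix a block with constants $(K,K')$. Let $M$ be a mechanism on $\mathcal X^m$ dominated by an $L$-level certificate with $m\varepsilon\le1/4$. Let $x$ have any law $\pi'$, and put $\kappa=2d_{TV}(\pi',\pi)$. Then $\Delta=\mathbf E[g(x)\mid M(x)]-\mathbf Eg(x)$ satisfies
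$$\mathbf E|\Delta|^2\le e^{3m\varepsilon}\big(\sqrt K+rm\kappa\big)^2(c+5\delta)+12r(K'+2rm)\delta .$$

*Proof.* Coarsening the output preserves domination. By martingale convergence, we may therefore assume that the output alphabet is finite. Let $p_x(y)$ be the output probabilities, and put
$$\bar p=\int p_x\,d\pi',\qquad b=e^{m\varepsilon},\qquad\bar w=\max\Gamma\le\varepsilon.$$
For an edge $e=(x,x')$, let $s_e=(p_x+p_{x'})/2$ and $z_e=\min\{|p_x-p_{x'}|/s_e,\bar w\}$, with $0/0=0$.

Apply (1) to $(|t|-\bar w)_+$, and to the convex function that equals $\varphi_\Gamma$ on $[-\bar w,\bar w]$ and $t^2$ elsewhere. This gives
$$\sum_y\big(|p_x-p_{x'}|-z_es_e\big)\le2\delta,\qquad\sum_ys_e\varphi_\Gamma(z_e)\le c+4\delta .$$

By group privacy, $\sum_y(p_x-bp_{x''})_+\le mb\delta$ for all $x,x''\in\mathcal X^m$. By convexity, the same bound holds for $\sum_y(s_e-b\bar p)_+$ and for $\sum_y(\bar p-bs_e)_+$. Define
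$$\zeta_e=|p_x-p_{x'}|-z_es_e+\bar w(s_e-b\bar p)_+\ge0 .$$
Since $\bar wmb\le1$ and $\varphi_\Gamma(z_e)\le\bar w^2$, we obtain
$$|p_x-p_{x'}|\le b\bar p\,z_e+\zeta_e,\qquad\sum_y\zeta_e\le3\delta,\qquad\sum_y\bar p\,\varphi_\Gamma(z_e)\le b(c+5\delta).\tag{10}$$

Fix $y$ with $\bar p(y)>0$. Because $\int g\,d\pi=0$,
$$\bar p\,\Delta=\int g(x)\,p_x\,d\pi+\int g(x)(p_x-\bar p)\,d(\pi'-\pi).$$
Bound the first term by (5), with $F(x)=p_x/(b\bar p)$. In the second, use $|p_x-\bar p|\le\int|p_x-p_{x''}|\,\pi'(dx'')$, and join $x$ to $x''$ by replacing the $m$ entries in order. The second term then has norm at most $rm\kappa\int(b\bar pz_e+\zeta_e)\,d\omega''$, for a distribution $\omega''$ on edges that does not depend on $y$.

Hence $|\Delta|\le\Phi+\mathcal E/\bar p$, where
$$\Phi=b\Big(K\!\int\varphi_\Gamma(z_e)\,d\omega\Big)^{1/2}+brm\kappa\!\int z_e\,d\omega'',\qquad\mathcal E=K'\!\int\zeta_e\,d\omega'+rm\kappa\!\int\zeta_e\,d\omega''.$$
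By (10), Minkowski's inequality and $z_e^2\le\varphi_\Gamma(z_e)$,
$$\sum_y\bar p\,\Phi^2\le b^3\big(\sqrt K+rm\kappa\big)^2(c+5\delta),\qquad\sum_y\mathcal E\le3(K'+2rm)\delta .$$
Finally, $|\Delta|\le2r$ implies $|\Delta|^2\le\Phi^2+4r\mathcal E/\bar p$. Summing against $\bar p$ proves the lemma. ∎

We now prove the proposition. Let $Y$ be the full transcript. Fix $j$ and condition on the other blocks $D_{-j}$. Let $\pi_t$ be the posterior law of $D_j$ after $t$ steps. Then $\kappa_t=2d_{TV}(\pi_t,\pi)$ is a submartingale bounded by $2$.

*The posterior stays near the prior.* For one step and two neighbors, (1) gives
$$1-\int\sqrt{pp'}\le\frac14\int\frac{(p-p')^2}{s}\le\frac{c+4\delta}4 .$$
Backward induction on the remaining budget, using $(1-u)(1-u')\ge1-u-u'$, shows that the Hellinger affinity of the two transcripts is at least
$$1-(1+4\xi)\mu^2/4\ge1-\mu^2/2.$$
Their total variation distance is therefore at most $\mu$. For two arbitrary values of $D_j$ it is at most $m\mu$, so $\mathbf E\kappa_k\le2m\mu$. Doob's inequality yields
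$$\mathbf E\max_t\kappa_t^2\le4\mathbf E\kappa_k^2\le16m\xi .$$

*Little is learned about one block.* Write $g_j=g(D_j)$ and $\hat g_j=\mathbf E[g_j\mid Y,D_{-j}]$. The increments of the posterior mean are orthogonal. Applying Lemma 1 to each of them and using (2),
$$\mathbf E|\hat g_j|^2\le\mu^2\Big[e^{3m\xi}(1+5\xi)\big(\sqrt K+4rm\sqrt{m\xi}\big)^2+12r(K'+2rm)\xi\Big].$$
Choose $C_0$ so large that $m\xi\le1/4$, that the right side is at most $\rho^2:=(1+\gamma)K\mu^2$, and that $\rho^2\le\gamma S$.

*Accuracy requires learning more.* Let $Z=q(D)-\mathbf E[q(D)\mid Y]$ and $R=\mathbf E|Z|^2$. No estimator has error below $R$. Since $Z-g_j$ is a function of $(Y,D_{-j})$,
$$\mathbf E\langle Z,g_j-\hat g_j\rangle=S-\mathbf E|\hat g_j|^2 .$$
By the Cauchy–Schwarz inequality, $\mathbf E\langle Z,g_j\rangle\ge S-\rho^2-\rho\sqrt R$. These correlations sum to $R$, so
$$R/N+\rho\sqrt R\ge(1-\gamma)S .$$
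If $R<S^2/\rho^2$, the hypothesis on $N$ gives $R/N\le\gamma S$. In every case, therefore,
$$R\ge\frac{(1-2\gamma)^2S^2}{\rho^2}\ge(1-5\gamma)\frac{S^2}{K\mu^2}.\qquad∎$$

### B. Proof of Proposition 2

*Upper bound.* Let $J=\lfloor L/2\rfloor$. For large $x$, define $w_J^2=x$ and $w_j^2=\log w_{j+1}^2$ for $j<J$. Let $\Gamma(x)=\{\pm w_1,\dots,\pm w_J\}$, with $0$ added when $L$ is odd. Put $\varphi_0(t)=w_1^2$ for even $L$, and $\varphi_0(t)=w_1|t|$ for odd $L$. For $|t|\le w_J$,
$$\varphi_{\Gamma(x)}(t)\le\varphi_0(t)+\sum_{j<J}2w_{j+1}(|t|-w_j)_+ .$$
Suppose that a random variable $X'$ satisfies $\Pr(|X'|>t)\le2e^{-t^2/2}$ for all $t>0$. Then $\mathbf E(|X'|-w)_+\le2e^{-w^2/2}/w$. Since $e^{-w_j^2/2}=1/w_{j+1}$,
$$\mathbf E\,\varphi_{\Gamma(x)}\big(\min\{|X'|,w_J\}\big)\le\mathbf E\varphi_0(X')+4J/w_1.\tag{11}$$
The variable $X$ has this tail bound, because its even moments are at most the Gaussian ones. Taking $x=d$ and using $\mathbf E|X|\to\sqrt{2/\pi}$ proves the upper bound.

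*Lower bound.* For $2\le L'<L$ and large $d$, we have $\Psi_{L'}(d)\ge\Psi_L(d)$. It therefore suffices to treat grids with exactly $L$ points. Let the positive points be $w_1<\dots<w_J$. We may assume $\mathbf E\varphi_\Gamma(X)\le\log^{(J-1)}d$, which forces $w_J^2\ge d$.

We show by downward induction that $w_j^2\ge(1-o(1))\log^{(J-j)}d$. Let $1\le j<J$. There is nothing to prove if $w_j^2>\log d$.

The density of $X$ is proportional to $(1-t^2/d)^{(d-3)/2}$. For large $d$, it is at least $c_0e^{-t^2/2}$ on $|t|\le d^{1/4}$, where $c_0>0$ is absolute. Also $\varphi_\Gamma(t)\ge w_{j+1}(|t|-w_j)_+$. Integrating over $[w_j+1,w_j+2]$ gives
$$\log^{(J-1)}d\ge c_0\,w_{j+1}\,e^{-(w_j+2)^2/2}.$$
Thus $(w_j+2)^2\ge\log w_{j+1}^2-2\log^{(J)}d-O(1)$. Since $\log^{(J)}d=o(\log^{(J-j)}d)$, the induction follows.

Finally, $\varphi_\Gamma(t)\ge w_1^2$ for even $L$, and $\varphi_\Gamma(t)\ge w_1|t|$ for odd $L$. Taking expectations proves the lower bound. ∎

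### C. Proof of Theorem 3

For a fixed $b>0$, we have $\Psi_L(bx)=\Theta(\Psi_L(x))$, and the ratio tends to $1$ when $L\ge4$. We use this in both directions.

*Lower bound.* Fix $\gamma\in(0,1/2]$. Let $d'=\lfloor bd_*\rfloor$, where $b=\min\{\gamma,\alpha/(C\log(1/\gamma))\}$ and $C$ is the constant of Theorem 1. Then $\mu^\alpha\le\gamma^{Cd'}$. So Theorem 1(b) applies in dimension $d'$ with at most $2/\mu^3$ records.

Place $\lfloor d/d'\rfloor\ge(1-\gamma)d/d'$ copies of its query on disjoint coordinates and disjoint records, with independent priors. The result has sensitivity at most one, and it uses at most $n$ records once $d'\ge2$. The bound on the average error applies to each copy, conditional on the others. The price is therefore at least $(1-\gamma)^2A_L(d')$. Proposition 2 gives the stated order. For $L\ge4$, letting $\gamma\to0$ after $d_*\to\infty$ gives the constant.

*Upper bound.* If $d_*=d$, use Theorem 1(a) and Proposition 2. Otherwise $d_*=\log(1/\mu)$, and we use a single step that adds $\mathcal N(0,\mu_0^{-2}I)$, with $\mu_0\le\mu$.

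On any two neighbors, this step is a post-processing of the pair $\mathcal N(\pm\mu_0/2,1)$. For that pair, the ratio in (1) is $z=2\tanh(\mu_0Y/2)$, where $Y$ follows the equal mixture of the two laws. Put
$$X'=\frac{Y}{\sqrt{1+\mu_0^2/4}},\qquad\lambda=\mu_0\sqrt{1+\mu_0^2/4}.$$
Then $|z|\le\lambda|X'|$. Moreover $\mathbf Ee^{tX'}\le e^{t^2/2}$, so (11) applies, and $\mathbf E|X'|\to\sqrt{2/\pi}$.

Let $W$ be the unbiased rounding of $z$ to $\lambda\Gamma(4d_*)\cup\{\pm2\}$. By Jensen's inequality, $W$ dominates the step. For small $\mu$ we have $\lambda w_J\le1$, and
$$\varepsilon=O(\mu\sqrt{d_*})\le\mu^\alpha,\qquad\delta\le\lambda\,\mathbf E(|X'|-w_J)_+\le\mu^3 .$$
By (11), the cost is at most $(1+o(1))\mu_0^2\,\Psi_L(4d_*)$, uniformly in $\mu_0\le\mu$. Hence (2) holds for some $\mu_0$ with $\mu_0^2=(1-o(1))\mu^2/\Psi_L(4d_*)$. The error is $d/\mu_0^2$, so the price is at most $(1+o(1))\Psi_L(4d_*)$. ∎
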